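# Finite Completability of Low-Rank Matrices Is Equivalent to Edmonds' Problem in Every Rank Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which patterns of observed entries determine a generic matrix of rank $r$, either uniquely or up to finitely many choices. Finite completability has combinatorial characterizations for $r=1$ and $r=2$, and finding one for $r\ge3$ is a long-standing problem. We show that for every fixed $r\ge3$, the pattern alone can encode an arbitrary linear system with symbolic coefficients. Consequently, deciding finite completability is polynomial-time equivalent to Edmonds' problem of testing a symbolic determinant, and deciding unique completability is at least as hard. A deterministic polynomial-time criterion, or even short certificates of non-completability, would therefore imply new circuit lower bounds. The encoding also has unconditional consequences. A $255\times276$ pattern disproves the maximality conjecture of Mason and of Jackson and Tanigawa. The completion matroid depends on the characteristic of the field, and no criterion expressible in counting monadic second-order logic is correct. Finally, deciding whether a pattern distinguishes all real rank-$r$ matrices with nonzero $r\times r$ minors is $\forall\mathbb R$-complete.

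## I. Introduction

Low-rank matrix completion is a basic model for learning from partially observed data [1]. Many of its guarantees assume that the entries are sampled at random. When the sampling pattern is given, the first question is whether it determines the matrix at all.

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $\mathcal M_r$ be the variety of $m\times n$ matrices over $\mathbb F$ of rank at most $r$, where $m,n\ge r$. Its dimension is $r(m+n-r)$. A *pattern* is a set $\Omega\subseteq[m]\times[n]$, which we also view as a bipartite graph. A *completion* of $X\in\mathcal M_r$ is a matrix in $\mathcal M_r$ that agrees with $X$ on $\Omega$. The pattern is *finitely completable* if every $X$ outside a proper subvariety has finitely many completions. It is *uniquely completable* if every such $X$ has exactly one.

These notions were developed in [2], [3]. Finite completability can be tested in randomized polynomial time by computing the rank of a Jacobian at a random point. A central open problem of the area is to replace this test by a combinatorial characterization of $\Omega$. In this paper we determine how hard that problem is for every $r\ge3$, and we show that the conjectured characterization is false.

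### A. Related Work

For $r=1$, completability is connectivity of the bipartite graph [2]. In general, the finitely completable patterns are the spanning sets of the *completion matroid* [3], also called the bipartite rigidity matroid [4]. For $r=2$, Bernstein [5] described its independent sets as the graphs that have an acyclic orientation without alternating closed trails. For $r\ge3$, various necessary or sufficient conditions are known [3], [6], [7], [8], but none is a characterization.

Every $(r+1)\times(r+1)$ block of entries is a circuit of the completion matroid. Jackson and Tanigawa [9], in line with a question of Mason [10], conjectured that this fact accounts for all dependencies.

*Maximality Conjecture.* If a pattern is independent in some matroid on $[m]\times[n]$ in which every $(r+1)\times(r+1)$ block is a circuit, then it is independent in the completion matroid.

Brakensiek, Chen, Dhar and Zhang [11] derived a deterministic polynomial-time test conditional on Mason's form of the conjecture. The analogue of the completion matroid in characteristic $p$ describes the correctable erasure patterns of maximally recoverable tensor codes [12]. It is shown in [12] that this matroid does not depend on $p$ for $r\le2$, and the general case is left open.

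Completing a *given* partial matrix is NP-hard already in rank three [13]; see also [14]. Those reductions encode the instance in the values of the observed entries. In our problem the values are generic and only their positions can be chosen. To our knowledge, no hardness result was known in this setting.

Several ingredients of our proofs are classical. Encoding arithmetic by incidences goes back to von Staudt and underlies Mnëv's theorem [15]. Our intermediate constraints are those of parallel redrawing [16], with repeated directions. We raise the rank by coning [4]. Skew fields are a standard source of matroids that violate commutative identities [17], and the $3\times3$ skew-symmetric matrix is a standard singular symbolic matrix [18]. Finally, we use an exact linear equation for the difference of two solutions, with one factor taken from each. Such equations also appear in direct estimation of precision matrix differences [19] and in network identification [20].

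### B. Our Contributions

For every fixed $r\ge3$ we prove the following.

1. Any linear system with symbolic coefficients can be encoded in a pattern with linearly many rows and columns (Theorem 1).
2. Finite completability is polynomial-time equivalent to Edmonds' problem, and unique completability is at least as hard (Theorem 2).
3. The Maximality Conjecture is false, and the completion matroid depends on the characteristic (Theorem 3).
4. Completability is not definable in counting monadic second-order logic (Theorem 4).
5. If "generic" is replaced by "all $r\times r$ minors are nonzero," identifiability becomes $\forall\mathbb R$-complete, and hence coNP-hard (Theorem 5).

The main new tool is a gadget with 19 entries. It reveals one entry of a row that is a linear combination of actual rows, and it imposes no other constraint.

### C. Notation and Outline

We write $[n]=\{1,\dots,n\}$, and $e_s$ for the $s$th coordinate vector. Vectors of length $r$ are in *general position* if any $r$ of them form an invertible matrix. A matrix in $\mathcal M_r$ is *nondegenerate* if all its $r\times r$ minors are nonzero. Equivalently, $X_{ij}=u_i^\top v_j$ with both $\{u_i\}$ and $\{v_j\}$ in general position. The quaternions are denoted by $\mathbb H$, with units $\mathbf i,\mathbf j,\mathbf k$.

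Sec. II introduces the linearized problem, and Sec. III gives the construction. The theorems are stated in Sec. IV, and an explicit example appears in Sec. V. The proofs are in the Appendix.

## II. Motions of a Pattern

### A. Real and Complex Matrices

Write $X_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb F^r$. A *motion* of $\Omega$ at the configuration $(u,v)$ is a family of row vectors $f_i,g_j$ of length $r$ satisfying
$$
f_iv_j+g_ju_i=0,\qquad (i,j)\in\Omega. \tag{1}
$$
The motions form the kernel of the Jacobian of $(u,v)\mapsto(X_{ij})_{(i,j)\in\Omega}$. Every $r\times r$ matrix $M$ gives a *trivial* motion
$$
f_i=u_i^\top M,\qquad g_j=-(Mv_j)^\top. \tag{2}
$$

The completion matroid is the matroid of the linear forms on the left side of (1), for all $(i,j)$, at a generic configuration. A pattern is finitely completable iff its rank in this matroid is $r(m+n-r)$, that is, iff all its motions at a generic configuration are trivial [2], [3].

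Equation (1) also governs finite differences. If $X'_{ij}=u_i'^{\top}v_j'$, then
$$
X'_{ij}-X_{ij}=(u_i'-u_i)^\top v_j'+(v_j'-v_j)^\top u_i. \tag{3}
$$
So the difference between the factors of two completions is exactly a motion at the mixed configuration $(u,v')$.

### B. Division Rings

Let $\mathbb D$ be a division ring and $\mathbb K$ a subfield of its center. Take $u_i\in\mathbb K^r$, $v_j\in\mathbb D^r$ and $f_i,g_j\in\mathbb D^{1\times r}$. The solutions of (1) form a left vector space over $\mathbb D$. Since the entries of $u_i$ are central, (2) is still a motion. For configurations in general position, the trivial motions have dimension $r^2$.

The forms in (1) lie in a right vector space and again define a matroid. The rank of $\Omega$ is $r(m+n)$ minus the dimension of its motion space. If $\mathbb D=\mathbb K$ is an infinite field of characteristic $p$ and the configuration is generic, we call this the completion matroid in characteristic $p$.

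## III. Encoding a Linear System in a Pattern

### A. Problem Formulation

A *system* $\mathcal S$ has unknowns $z_1,\dots,z_N$, parameters $\xi_1,\dots,\xi_K$, and $L$ equations. Each equation has the form
$$
\sum_{t=1}^{\tau}\sigma_t\,z_{\nu(t)}\,\xi_{k(t)}=0,\qquad \sigma_t\in\{+1,-1\},\quad \tau\ge1. \tag{4}
$$
Terms may repeat, and $T$ denotes the total number of terms in all equations. We want a pattern whose motions, modulo trivial ones, are the solutions of $\mathcal S$. The difficulty is that a generic matrix supplies no equal coefficients, while $\mathcal S$ may be singular because of exact cancellations.

### B. Virtual Rows

Let $r=3$. A fully observed $4\times3$ block reveals the linear relation among its four rows, say
$$
\lambda X_{a\cdot}+\mu X_{b\cdot}=\lambda'X_{a'\cdot}+\mu'X_{b'\cdot}.
$$
We regard the common value as a *virtual row*. Its entry is known in any column observed in rows $a,b$, and in any column observed in rows $a',b'$. A fully observed $3\times4$ block can express a column $j$ in terms of columns of these two kinds. This reveals the virtual entry in column $j$.

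Accordingly, the gadget $\mathrm{Meet}(a,b\mid a',b';\,j)$ consists of:

- three new columns $j_1,j_2,j_3$;
- three new rows, each observed in columns $j,j_1,j_2,j_3$;
- the seven entries
$$
(a,j_1),\ (b,j_1),\qquad (a',j_2),\ (b',j_2),\qquad (a,j_3),\ (b,j_3),\ (a',j_3). \tag{5}
$$

### C. The Pattern $\Omega_r(\mathcal S)$

**Step 1 (anchors).** Create rows $o_1,o_2,o_3$ and columns $c_1,c_2,c_3,d_1,\dots,d_K$. Observe all entries among them.

**Step 2 (working rows).** For each unknown $z_\nu$, create a row $Z_\nu$ observed in $c_1$ and $c_3$. For each equation (4), create its own rows as follows:

- rows $S_0,\dots,S_\tau$, observed in $c_2$ and $c_3$, with $S_0$ and $S_\tau$ also observed in $c_1$;
- rows $P_1,\dots,P_\tau$, observed in $c_3$.

For each term $t$, record three *links*. A link is a triple consisting of two working rows and an anchor column. The first link is $(P_t,Z_{\nu(t)};c_2)$, and the other two are
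$$
\begin{aligned}
&(P_t,S_{t-1};c_1),\ \ (P_t,S_t;d_{k(t)}) &&\text{if }\sigma_t=+1,\\
&(P_t,S_t;c_1),\ \ (P_t,S_{t-1};d_{k(t)}) &&\text{if }\sigma_t=-1.
\end{aligned} \tag{6}
$$

**Step 3 (scales).** For each working row $i$, create a row $i^*$ and three new columns, each observed in rows $i,i^*,o_1,o_2$. Introduce a symbol $\hat i$ for a virtual row.

**Step 4 (links).** For each link $(i,h;c)$, add $\mathrm{Meet}(i,h\mid\hat i,\hat h;\,c)$. Three of its entries lie in virtual rows. Replace each such entry $(\hat w,j)$ by a new copy of $\mathrm{Meet}(w,o_1\mid w^*,o_2;\,j)$. Only actual entries remain.

**Step 5 (coning).** If $r>3$, add fully observed anchor rows $o_4,\dots,o_r$ and fully observed anchor columns $c_4,\dots,c_r$.

### D. Size and Parameters

There are $W=N+L+2T$ working rows and $3T$ links. Each link contributes 12 rows, 12 columns and $16+3\cdot19=73$ entries. Hence
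$$
m=r+2W+36T,\qquad n=r+K+3W+36T. \tag{7}
$$
For $r=3$, Steps 1–4 contribute $9+3K$, $2N+4L+3T$, $12W$ and $219T$ entries, respectively. Step 5 changes neither the number of missing entries nor $(m-r)(n-r)$. It follows that
$$
|\Omega_r(\mathcal S)|=r(m+n-r)+L-N. \tag{8}
$$
Thus a square system gives exactly as many observations as degrees of freedom.

For a configuration in general position, write
$$
v_{d_k}=\sum_{s=1}^r v_{c_s}\,b_{sk},\qquad \xi_k(v):=b_{2k}\,b_{1k}^{-1}. \tag{9}
$$
All $b_{sk}$ are nonzero by general position. For a nondegenerate matrix $X$, these coefficients can be read from the observed anchor block, and we write $\xi(X)$.

## IV. Theoretical Analysis

Throughout this section $r\ge3$ is fixed, and $\mathbb F$ is either $\mathbb R$ or $\mathbb C$.

**Theorem 1.** *Let $\Omega=\Omega_r(\mathcal S)$.*

*(a) Let $X$ be nondegenerate. If $\mathcal S$ has only the zero solution at $\xi(X)$, then $X$ is its only nondegenerate completion. Otherwise $X$ has infinitely many nondegenerate completions.*

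*(b) Suppose $L=N$. If the determinant of $\mathcal S$ is a nonzero polynomial in $\xi$, then $\Omega$ is uniquely completable. Otherwise $\Omega$ is not finitely completable.*

*Edmonds' problem* [21] asks whether a square matrix, whose entries are affine forms in indeterminates with integer coefficients, has a nonzero determinant.

**Theorem 2.** *Finite completability in rank $r$ and Edmonds' problem reduce to each other by deterministic polynomial-time many-one reductions. Edmonds' problem also reduces to unique completability in rank $r$. Both hardness statements hold for patterns with exactly $r(m+n-r)$ entries.*

*Remark 1 (Good characterizations).* Kabanets and Impagliazzo [22] proved the following. If the set of identically vanishing symbolic determinants is in NP, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas. By Theorem 2, the same conclusion follows from any deterministic polynomial-time test for finite or unique completability in rank three. It also follows from any min–max theorem that supplies efficiently checkable obstructions. The reduction to Edmonds' problem works even when the rank is part of the input, so finite completability in all ranks reduces to rank three. $\square$

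*Remark 2 (Gram matrices).* The hardness carries over to the Gram model of [2]. Take the Gram matrix of all the real vectors $u_i$ and $v_j$. Observe $\Omega$ in its off-diagonal block, together with the principal block on $o_1,\dots,o_r$. If $\Omega$ is uniquely completable, any other solution has factors $UG$ and $VG^{-\top}$, and the principal block forces $G$ to be orthogonal. If $\Omega$ has infinitely many completions, each can be factored with the given $u_{o_1},\dots,u_{o_r}$, which gives infinitely many Gram completions. $\square$

The next two theorems need no complexity assumption.

**Theorem 3.** *(a) For $m=252+r$ and $n=273+r$, there is a matroid of rank $r(m+n-r)$ on $[m]\times[n]$ in which every $(r+1)\times(r+1)$ block is a circuit, and which has a basis that is dependent in the completion matroid. Hence the Maximality Conjecture is false, even among matroids of the same rank as the completion matroid.*

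*(b) For every prime $p$, some pattern is dependent in the completion matroid in characteristic $p$ and is a basis in every other characteristic.*

Counting monadic second-order logic (CMSO) allows quantification over rows, columns, observed entries, and sets of these. It can also test cardinalities modulo fixed integers. It expresses conditions on orientations, colorings with a fixed number of colors, paths, cycles and forests, including the criteria for $r=1$ and $r=2$ quoted in Sec. I-A.

**Theorem 4.** *No CMSO sentence defines finite completability in rank $r$. The same holds for unique completability and for independence in the completion matroid.*

One may also ask for a guarantee under an explicit condition on the matrix. Recall that $\forall\mathbb R\supseteq\mathrm{coNP}$ is the class of problems that reduce to the universal theory of the reals.

**Theorem 5.** *Given $\Omega$, it is $\forall\mathbb R$-complete to decide whether any two distinct nondegenerate real matrices of rank $r$ differ on $\Omega$.*

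## V. An Explicit Example

Consider the skew-symmetric system
$$
-z_2\xi_1-z_3\xi_2=0,\qquad z_1\xi_1-z_3\xi_3=0,\qquad z_1\xi_2+z_2\xi_3=0. \tag{10}
$$
Here $N=L=K=3$ and $T=6$. For $r=3$, (7) and (8) give a $255\times276$ pattern with 1584 observed entries, which equals the dimension of $\mathcal M_3$.

Over a field, $z=(\xi_3,-\xi_2,\xi_1)$ solves (10). By Theorem 1, every nondegenerate matrix has infinitely many completions.

Over $\mathbb H$, take $\xi=(1,\mathbf i,\mathbf j)$. The first two equations give $z_2=-z_3\mathbf i$ and $z_1=z_3\mathbf j$. The third becomes $z_3(\mathbf{ji}-\mathbf{ij})=0$, so $z=0$.

The failure of completability is therefore caused by commutativity of multiplication. By Theorem 3(a), it cannot be derived from the matroid axioms and the block circuits. In particular, no count of observed entries in submatrices detects it.

## VI. Conclusion

For every fixed rank $r\ge3$, finite completability was shown to be equivalent to Edmonds' problem. The same construction disproved the Maximality Conjecture, and it ruled out characteristic-free criteria and CMSO criteria.

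Theorem 2 does not say that a deterministic polynomial-time test is impossible. Such a test for finite completability exists exactly when Edmonds' problem has one. Two questions are not settled here: the deterministic complexity of rank two, and whether unique completability is strictly harder than finite completability.

## Appendix: Technical Lemmas and Proofs of Theorems 1–5

In Lemmas 1–3 we use the setting of Sec. II-B, with both $\{u_i\}$ and $\{v_j\}$ in general position. No other genericity is assumed.

**Lemma 1.** *Let $r=3$. Let $a,b,a',b'$ be actual or virtual rows, each carrying a vector in $\mathbb K^3$ and a row vector in $\mathbb D^{1\times3}$. Suppose that $u_a,u_b,u_{a'}$ are independent and that, for nonzero $\lambda,\mu,\lambda',\mu'\in\mathbb K$,*
$$
\begin{aligned}
u&:=\lambda u_a+\mu u_b=\lambda'u_{a'}+\mu'u_{b'},\\
f&:=\lambda f_a+\mu f_b=\lambda'f_{a'}+\mu'f_{b'}.
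\end{aligned} \tag{11}
$$
*Fix $g_j$. The 19 equations (1) of $\mathrm{Meet}(a,b\mid a',b';\,j)$ can be solved for the unknowns of its new rows and columns iff $fv_j+g_ju=0$. The solution is then unique.*

*Proof.* There is a unique $M$ with $f_w=u_w^\top M$ for $w\in\{a,b,a'\}$. By (11), also $f_{b'}=u_{b'}^\top M$ and $f=u^\top M$. Subtracting the trivial motion (2) changes neither the 19 equations nor the quantity $fv_j+g_ju$. So we may assume $f_a=f_b=f_{a'}=f_{b'}=f=0$.

Write $v_j=\sum_{t=1}^3v_{j_t}\eta_t$. All $\eta_t$ are nonzero by general position. For a new row $w$, the equations in columns $j_1,j_2,j_3$ determine $f_w$ uniquely from the $g_{j_t}$. Since $u_w$ has central entries, the equation in column $j$ then reads $(g_j-\sum_tg_{j_t}\eta_t)u_w=0$. The three vectors $u_w$ are independent. Hence the twelve equations in the new rows are solvable, and uniquely so, iff
$$
g_j=g_{j_1}\eta_1+g_{j_2}\eta_2+g_{j_3}\eta_3. \tag{12}
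$$

The vector $u$ is nonzero and lies in the plane $\mathrm{span}(u_a,u_b)$, which does not contain $u_{a'}$. So $\mathrm{span}(u_{a'},u_{b'})=\mathrm{span}(u_{a'},u)$ is a different plane containing $u$. Let $n_1,n_2\in\mathbb K^{1\times3}$ be nonzero vectors annihilating these two planes, respectively. They form a basis over $\mathbb D$ of $\{g:gu=0\}$.

The seven equations (5) say exactly that $g_{j_3}=0$, $g_{j_1}=\theta_1n_1$ and $g_{j_2}=\theta_2n_2$ for some $\theta_1,\theta_2\in\mathbb D$. Thus (12) becomes $g_j=\theta_1\eta_1n_1+\theta_2\eta_2n_2$. This is solvable iff $g_ju=0$, and the solution is unique. $\blacksquare$

Call a motion of $\Omega_r(\mathcal S)$ *anchored* if $f_{o_1}=\dots=f_{o_r}=0$. Since the vectors $u_{o_s}$ form a basis, every motion is uniquely the sum of a trivial motion and an anchored one.

**Lemma 2.** *The space of anchored motions of $\Omega_r(\mathcal S)$ is isomorphic to the space of solutions $z\in\mathbb D^N$ of $\mathcal S$ at $\xi=\xi(v)$.*

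*Proof.* Equation (1) is preserved by a change of basis of the $u_i$, with the inverse change applied to the $g_j$. The same holds, separately, for the $v_j$ and the $f_i$. Neither change affects (9). So assume $u_{o_s}=e_s$ and $v_{c_s}=e_s$ for $s\in[r]$.

*Steps 1 and 5.* For an anchored motion, the equations of the anchor block say that $g_j=0$ for every anchor column. The remaining equations of Step 5 then say that coordinates $4,\dots,r$ of all $f_i$ and $g_j$ vanish. We may therefore delete the rows and columns of Step 5 and truncate all vectors to their first three coordinates. Truncation preserves general position and (9). From now on $r=3$.

*Step 3.* For each working row $i$, general position gives unique nonzero $\alpha_i,\beta_i,\gamma_i\in\mathbb K$ with
$$
u_{\hat i}:=\alpha_iu_i+u_{o_1}=\beta_iu_{i^*}+\gamma_iu_{o_2}. \tag{13}
$$
In each of the three new columns $j$, the equations in rows $i,o_1,o_2$ determine $g_j$. By (13), the equation in row $i^*$ is then equivalent to $(\alpha_if_i-\beta_if_{i^*})v_j=0$. The three $v_j$ are independent, so these conditions amount to
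$$
f_{\hat i}:=\alpha_if_i=\beta_if_{i^*}. \tag{14}
$$
Thus Step 3 determines its own unknowns from $f_i$ and does not constrain $f_i$.

*Step 4.* By (13) and (14), Lemma 1 applies to $\mathrm{Meet}(w,o_1\mid w^*,o_2;\,j)$ with coefficients $(\alpha_w,1,\beta_w,\gamma_w)$. This gadget determines its own unknowns and imposes exactly $f_{\hat w}v_j+g_ju_{\hat w}=0$. That is equation (1) for the virtual entry it replaced.

Now consider $\mathrm{Meet}(i,h\mid\hat i,\hat h;\,c)$. The vectors $u_i,u_h,u_{\hat i}$ are independent because $u_i,u_h,u_{o_1}$ are. Moreover,
$$
\alpha_iu_i-\alpha_hu_h=u_{\hat i}-u_{\hat h},\qquad \alpha_if_i-\alpha_hf_h=f_{\hat i}-f_{\hat h}.
$$
So Lemma 1 applies again. Since $g_c=0$, the link $(i,h;c)$ determines its own unknowns and imposes exactly
$$
(f_{\hat i}-f_{\hat h})\,v_c=0. \tag{15}
$$

*Step 2.* The only unknowns left are the vectors $f_{\hat i}$ of the working rows. They are subject to (15), and to $f_{\hat i}v_c=0$ whenever Step 2 observes $(i,c)$. Column $c_3$ makes every third coordinate zero, so write $f_{\hat i}=(x_i,y_i,0)$.

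A link in $c_1$ equates the $x$-coordinates of its two rows, and a link in $c_2$ equates their $y$-coordinates. By (9), a link in $d_k$ equates their values of $x+y\,\xi_k$.

Row $Z_\nu$ carries $(0,z_\nu,0)$ for some $z_\nu\in\mathbb D$. Within one equation, row $S_t$ carries $(s_t,0,0)$, with $s_0=s_\tau=0$. By its first link, $P_t$ carries $(x,z_{\nu(t)},0)$ for some $x$.

- If $\sigma_t=+1$, then (6) says $x=s_{t-1}$ and $s_t=x+z_{\nu(t)}\xi_{k(t)}$.
- If $\sigma_t=-1$, then (6) says $x=s_t$ and $s_{t-1}=x+z_{\nu(t)}\xi_{k(t)}$.

In both cases $x$ is determined and $s_t=s_{t-1}+\sigma_tz_{\nu(t)}\xi_{k(t)}$. Starting from $s_0=0$, all unknowns are therefore determined linearly by $z$. The one remaining condition, $s_\tau=0$, is (4). $\blacksquare$

**Lemma 3.** *Every $(r+1)\times(r+1)$ block $I\times J$ is a circuit of the matroid of Sec. II-B.*

*Proof.* A dependence among the forms of the block is an array $(w_{ij})$ over $\mathbb D$ with $\sum_jv_jw_{ij}=0$ for all $i\in I$ and $\sum_iu_iw_{ij}=0$ for all $j\in J$. By general position, there are relations $\sum_jv_j\eta_j=0$ and $\sum_iu_i\kappa_i=0$ with all $\eta_j\in\mathbb D$ and $\kappa_i\in\mathbb K$ nonzero. Each is unique up to a right scalar.

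The first family of conditions gives $w_{ij}=\eta_j\theta_i$ for some $\theta_i\in\mathbb D$. Since the $u_i$ are central, the second gives $\sum_iu_i\theta_i=0$, so $\theta_i=\kappa_i\theta$ for some $\theta$. The dependences are therefore exactly $w_{ij}=\eta_j\kappa_i\theta$, and every nonzero one has full support. $\blacksquare$

**Proof of Theorem 1.** (a) Let $X'$ be a nondegenerate completion of $X$. Factor both matrices with $u_{o_s}=u'_{o_s}=e_s$. The anchor block is observed, so $v_j'=v_j$ on the anchor columns and $\xi(v')=\xi(X)$. By (3), the vectors $f_i=(u_i'-u_i)^\top$ and $g_j=(v_j'-v_j)^\top$ form an anchored motion at $(u,v')$. This configuration is in general position. If $\mathcal S$ has only the zero solution at $\xi(X)$, Lemma 2 shows that the motion vanishes, so $X'=X$.

Suppose instead that the solution space has dimension $\delta>0$. Fix the vectors of the anchor rows and columns, and let the other vectors range over the open set where general position holds. By Lemma 2, the differential of the map to the observed entries has a kernel of dimension $\delta$ at every point of this set. By the constant rank theorem, the fiber through $(u,v)$ is a manifold of dimension $\delta$. Its points give distinct nondegenerate matrices, because the factorization with $u_{o_s}=e_s$ is unique.

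(b) If the determinant vanishes identically, apply (a). Otherwise it is nonzero at $\xi(X)$ for generic $X$, since the anchor block is generic. Work over $\mathbb C$. By Lemma 2 and (8), the projection $\pi:\mathcal M_r\to\mathbb C^\Omega$ is a dominant map between varieties of equal dimension.

The degenerate matrices form a subvariety $\mathcal Z$ of smaller dimension. Hence a generic $X$ satisfies $\pi(X)\notin\overline{\pi(\mathcal Z)}$. All its completions are then nondegenerate, and (a) gives uniqueness. The real case follows because real matrices are Zariski dense in the complex variety. $\blacksquare$

**Proof of Theorem 2.** Let $A$ be an instance of Edmonds' problem. Multiply its constant terms by a new indeterminate $\xi_0$. This does not affect whether the determinant vanishes identically. Consider the system $zA=0$.

To handle coefficients with $B$ bits, replace each unknown $z_\nu$ by $z_{\nu,0},\dots,z_{\nu,B}$, and add the equations
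$$
z_{\nu,e}\,\xi_0-z_{\nu,e-1}\,\xi_0-z_{\nu,e-1}\,\xi_0=0,\qquad e\in[B].
$$
Then $z_{\nu,e}=2^ez_{\nu,0}$. By binary expansion, each original equation takes the form (4) with polynomially many terms. An empty equation can be padded with two canceling terms. The resulting system $\mathcal S$ is square, and it is nonsingular over $\mathbb Q(\xi)$ iff $A$ is. By Theorem 1(b), (7) and (8), the map $A\mapsto\Omega_r(\mathcal S)$ gives both hardness statements.

Conversely, let $R$ be the $|\Omega|\times r(m+n)$ coefficient matrix of (1), with the coordinates of $u$ and $v$ as indeterminates. Put $\rho=r(m+n-r)$. By Sec. II-A, $\operatorname{rank}R\le\rho$, with equality iff $\Omega$ is finitely completable. If $|\Omega|<\rho$, output the zero matrix. Otherwise output the square matrix
$$
\begin{bmatrix}R&Y\\ Y'&0\end{bmatrix},
$$
where $Y$ is $|\Omega|\times(|\Omega|-\rho)$, $Y'$ is $r^2\times r(m+n)$, and both consist of new indeterminates.

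If $\operatorname{rank}R<\rho$, the rows of $[R\ \ Y]$ are dependent. If $\operatorname{rank}R=\rho$, the columns of $Y$ span a complement of the image of $R$, and $Y'$ is injective on the kernel of $R$. The matrix is then nonsingular. $\blacksquare$

**Proof of Theorem 3.** (a) Let $\mathcal S$ be (10) and $\Omega=\Omega_r(\mathcal S)$. By (7) and (8), $m$ and $n$ are as stated and $|\Omega|=r(m+n-r)$. By Theorem 1(b), $\Omega$ does not span the completion matroid, so it is dependent there.

Now take $\mathbb K=\mathbb R$ and $\mathbb D=\mathbb H$. Start from any configuration with $v_{c_s}=e_s$ and $v_{d_k}=e_1+e_2\xi_k$, where $\xi=(1,\mathbf i,\mathbf j)$. By Sec. V, the real-linear map of $z$ defined by (10) is injective. It stays injective under small perturbations of $v$.

General position is the nonvanishing of finitely many nonzero real polynomials, so an arbitrarily small perturbation achieves it. By Lemma 2, all motions of $\Omega$ are then trivial. Thus $\Omega$ has rank $r(m+n-r)$ in the quaternionic matroid. This is the largest possible rank, because the trivial motions solve (1) for every pair $(i,j)$. Hence $\Omega$ is a basis, and Lemma 3 supplies the block circuits.

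(b) Use the single equation $z_1\xi_1+\dots+z_1\xi_1=0$ with $p$ terms. Since $\xi_1(v)\ne0$, it has a nonzero solution exactly in characteristic $p$. Apply Lemma 2 and (8). $\blacksquare$

**Proof of Theorem 4.** We use Courcelle's recognizability theorem [23] in the following form. Fix a CMSO sentence and an integer $q$. The graphs with $q$ labeled boundary vertices fall into finitely many classes with this property: when a graph is glued to another along the boundary, replacing it by a graph in the same class does not change the truth of the sentence.

For $s,t\ge1$, let $\Omega_{s,t}$ encode the single equation consisting of $s$ terms $+z_1\xi_1$ followed by $t$ terms $-z_1\xi_1$. By Theorem 1(b) and (8), each of the three properties holds for $\Omega_{s,t}$ iff $s\ne t$.

Take as boundary the $2r+1$ anchors and the rows $Z_1,Z_1^*,S_s,S_s^*$. The gadgets of a link $(i,h;c)$ meet the rest of the graph only in $i,i^*,h,h^*$ and anchors. Hence $\Omega_{s,t}$ is a gluing of two graphs $G_s$ and $H_t$ along this boundary. Here $H_t$ contains the rows $P_e,S_e$ for $e>s$, their scale gadgets, the links of the last $t$ terms, and all entries incident to these vertices. Everything else belongs to $G_s$. The graph $G_s$ depends only on $s$, and $H_t$ depends only on $t$.

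Given a sentence, some $G_s$ and $G_{s'}$ with $s\ne s'$ lie in the same class. The sentence then has the same value on $\Omega_{s,s}$ and $\Omega_{s',s}$, so it defines none of the three properties. $\blacksquare$

**Proof of Theorem 5.** For fixed $r$ there are polynomially many minors, so the property is a universal sentence of polynomial size.

For hardness, start from equations of the forms $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=x_c$. Deciding whether they have a real solution is $\exists\mathbb R$-complete [24]. Use unknowns $z_0,z_a$ and parameters $\xi_0,\xi_a,\xi_a'$. For every variable $x_a$, include the equation $z_a\xi_0=z_0(\xi_a+\xi_a')$. Encode the three kinds of constraints, respectively, by
$$
z_a\xi_0=z_0\xi_0,\qquad (z_a+z_b)\xi_0=z_c\xi_0,\qquad z_b(\xi_a+\xi_a')=z_c\xi_0 .
$$
For $\xi_0\ne0$, this system $\mathcal S$ has a nonzero solution iff the numbers $x_a=(\xi_a+\xi'_a)/\xi_0$ satisfy the given equations.

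If the given equations have no real solution, Theorem 1(a) shows that $\Omega_r(\mathcal S)$ distinguishes all nondegenerate real matrices.

If they have a solution $x$, choose $\xi_0=1$ and $\xi_a+\xi_a'=x_a$, with all parameters distinct and nonzero. Set $v_{c_s}=e_s$, and give the anchor column of each parameter $\xi$ the first two coordinates $(1,\xi)$. Choose all other coordinates of $u$ and $v$ generically.

In the matrix formed by the parameter columns, the first two rows have nonzero entries and nonzero $2\times2$ minors. By Laplace expansion, every square minor of this matrix is then a nonzero polynomial in the generic coordinates. Hence the configuration is in general position. It gives a nondegenerate real $X$ for which $\mathcal S$ has a nonzero solution at $\xi(X)$. By Theorem 1(a), $X$ has other nondegenerate completions. $\blacksquare$
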